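\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\renewcommand{\thesection}{\Roman{section}}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\one}{\mathbf 1}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Reg}{\mathcal R}
\newcommand{\ii}{\mathrm i}
\newcommand{\ee}{\mathrm e}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{\bf Partial participation on directed graphs: a tight bound on the averaging rounds per iteration of linear methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
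\maketitle

\begin{abstract}
We study distributed optimization over a directed graph when each agent updates at random, with an unknown probability. The mixing matrix is doubly stochastic and contracts disagreement by a known factor $\delta$. We consider time-invariant linear methods that use $B$ averaging rounds per iteration, with coefficients that may depend on $\delta$ but not otherwise on the network. We prove that convergence in mean to the minimizer, for all such networks and all activation probabilities, requires $2B+1>1/(\ee(1-\delta^2))$. The bound holds for every stepsize and every finite memory, already for averaging scalars on regular digraphs. It is tight up to a constant: if inactive agents relay messages, a primal-dual method with $B=\mathcal O(1/(1-\delta))$ converges linearly for all smooth and strongly convex costs. If they do not relay and agents wake up one at a time, no linear method works on all these networks once $\delta\geq0.93$. For a common, known activation probability, we show that the speed of a linear method is limited by the worst network that it must tolerate.
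\end{abstract}

\section{INTRODUCTION}

Many tasks in control, estimation and learning ask a network of $n$ agents to
\begin{equation}
\underset{\hat x\in\R^d}{\text{minimize}}\qquad \sum_{i=1}^n f_i(\hat x),\label{prob}
\end{equation}
where only agent $i$ knows $f_i$. In wireless systems the links are often one-way, and only some agents are available at a given time.

There are two main approaches to (\ref{prob}) on directed graphs: a) gradient tracking, as in Push-DIGing \cite{nos}, and b) ADMM with an inner loop of $B$ averaging rounds \cite{rk}. Asynchronous tracking methods, and the related surplus method for averaging, are known to converge for stepsizes that are small in terms of the network size \cite{tss,ci}. Yi and Freris \cite{yf} follow the second approach. Their method IPD has parameters that depend only on the conditioning and on the contraction factor $\delta$ of one averaging round. They state linear convergence for any number of agents and any activation probabilities. Their analysis takes $B$ of order $\ln(\kappa+1)/\ln(1/\delta)$, where $\kappa$ is the condition number, while their experiments with full participation succeed with $B=1$.

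This raises the question of whether such a guarantee needs the inner loop. One might expect to trade it for a smaller stepsize, more memory, or exact local minimization. We show that no linear method can make this trade.

The closest earlier results concern two separate effects. Donato Ridgley, Freeman and Lynch \cite{rfl} study \emph{self-healing} methods, which converge from every state, and describe a trade-off between self-healing, internal stability and the number of Laplacians. Gharesifard and Cort\'es \cite{gc} show that a standard saddle-point flow can diverge on digraphs, and repair it by tuning a gain to the network. Tegling, Bamieh and Sandberg \cite{tbs} show that consensus of order two or more with fixed gains loses stability on certain growing networks. These instability results concern given feedback laws. Our bound covers every linear method, and it allows tuning to the spectral gap. Known lower bounds for classes of iterative methods, such as \cite{svl,ot}, limit the rate and allow $B=1$.

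\noindent\textbf{Contributions}:
\begin{enumerate}
\item A linear method that converges in mean for all activation probabilities, on all regular digraphs with contraction factor below $\delta$, needs $B=\Omega(1/(1-\delta))$ (Thm.~\ref{thm:main}). If inactive agents do not relay and agents wake up one at a time, no such method exists for $\delta\ge0.93$ (Cor.~\ref{cor:norelay}).
\item Suppose instead that all agents share one known activation probability. A linear method with $p$ states that converges on all these digraphs has rate at best $1-10p^2B(1-\delta)$ on some arbitrarily well connected ones (Thm.~\ref{thm:uniform}).
\item With doubly stochastic weights and relaying, $B=2\lceil\ln8/\ln(1/\delta)\rceil$ rounds give linear convergence for all smooth and strongly convex costs and all activation probabilities (Thm.~\ref{thm:upper}). So the first bound has the right order, and no factor $\ln\kappa$ is needed.
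\end{enumerate}

\section{Notation}

Let $\one$ be the all-one vector, $J_n:=\one\one^T/n$, and $S_n$ the $n\times n$ cyclic shift. The matrix $E_i:=e_ie_i^T$ selects agent $i$. For a doubly stochastic matrix $W$, the entry $W_{ij}$ is the weight of the link from $j$ to $i$, and $\sigma(W):=\norm{W-J_n}$ in spectral norm. For $\delta\in(0,1)$, we write $\Reg_\delta$ for the set of matrices $W=AD^{-1}$ with $\sigma(W)<\delta$, where $A$ is the adjacency matrix and $D$ the degree matrix of a regular digraph of any size without loops or multiple edges.

For a polynomial $Q(\lambda)=\sum_l\lambda^lQ_l$ with matrix or vector coefficients and a square matrix $X$, we put $Q(X):=\sum_lX^l\otimes Q_l$. An $n\times n$ matrix acts on stacked local vectors blockwise. We set $F(x):=\sum_if_i(x_i)$, write $x^\star$ for $n$ stacked copies of the minimizer of (\ref{prob}), and let $x_\perp:=(I-J_n)x$.

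\section{Model and Proposed Method}

We use the recursion analyzed in the proof of \cite[Thm.~2]{yf}. Let $T$ be one iteration with full participation, acting on the stacked states $v$. With partial participation,
\begin{equation}
v^{k+1}=v^k+\Phi^k\left(Tv^k-v^k\right),\label{pp}
\end{equation}
where the $0$--$1$ diagonal matrices $\Phi^k$ mark the active agents. They are i.i.d.\ over $k$ with mean $\Omega:=\diag(q_1,\dots,q_n)$, and $q_{\min}:=\min_iq_i>0$. In (\ref{pp}), inactive agents keep their states but relay messages during the averaging rounds. Cor.~\ref{cor:norelay} treats the case in which they do not relay.

The lower bounds use two activation laws. Under \emph{independent} activation, agents wake up independently and each $q_i<1$. Under \emph{exclusive} activation, at most one agent is active per iteration and $\sum_iq_i<1$. The only costs needed are
\begin{equation}
f_i(x)=\tfrac12(x-b_i)^2,\qquad x,b_i\in\R,\label{test}
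\end{equation}
for which $x^\star=J_nb$.

\begin{definition}
A \emph{linear method} with $p$ states and $B\geq1$ rounds is an iteration (\ref{pp}) which, on the costs (\ref{test}), has the form
\begin{equation}
Tv=v-Q(W)v+r(W)b,\qquad v^0=0,\qquad x^k=h(W)b+Cv^k,\qquad C:=I\otimes c^T.\label{lin}
\end{equation}
Here $Q(\lambda)=\sum_{l=0}^B\lambda^lQ_l$ is a real $p\times p$ matrix polynomial, $r$ and $h$ are polynomials with coefficients in $\R^p$ and $\R$, and $c\in\R^p$. The method is \emph{exact} for $(W,\Omega)$ if $\E\norm{x^k-x^\star}\to0$ for every $b$.
\end{definition}

The same coefficients are used for all $n$, $W$ and $\Omega$ under consideration, but they may depend on $\delta$ in any way. They may encode momentum, tracking, exact local minimization and messages of any fixed length. An initialization that is linear in $b$ and polynomial in $W$ can be absorbed into $r$ and $h$. The states $v^k$ are not required to stay bounded. Once its weights are balanced, IPD has the form (\ref{lin}).

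We call a method \emph{minimal} if no proper subspace invariant under all $Q_l$ contains the coefficients of $r$, and no nonzero such subspace lies in $\ker c^T$. Restricting to the smallest subspace of the first kind, and then factoring out the largest of the second kind, changes no output $x^k$. Hence we may always assume minimality.

Our upper bound is attained by Alg.~\ref{alg}. As in IPD, an active agent evaluates one gradient and each round carries one vector. The difference is that the dual variable enters the primal step only through $I-W^R$, so its sum over the network has no effect. This device comes from proportional-integral consensus and optimization \cite{fyl,we}.

\begin{algorithm}[h]
\caption{Primal-dual method with $B=2R$ rounds per iteration}\label{alg}
\textbf{Initialization}: $x_i^0,y_i^0\in\R^d$ arbitrary; each agent stores $u_i=x_i-\eta\nabla f_i(x_i)$
\begin{algorithmic}[1]
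\For{$k=0,1,\dots$}
\State Compute $x^+=W^R(u+y)-y$ by $R$ averaging rounds
\State Compute $y^+=y+x^+-W^Rx^+$ by $R$ averaging rounds
\For{each active agent $i$}
\State Set $x_i=x_i^+$, $y_i=y_i^+$ and $u_i=x_i-\eta\nabla f_i(x_i)$
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Lower bounds and convergence analysis}

The following lemma shows that exactness under partial participation forces a mode whose gain vanishes faster than $1-\lambda$. Both lower bounds rest on it.

\begin{lemma}\label{lem:slow}
Suppose that, under either activation law, a minimal linear method is exact for every $W\in\Reg_\delta$ and some $\Omega=qI$, where $q$ may depend on $W$. Then $Q(1)\neq0$ and zero is a semisimple eigenvalue of $Q(1)$. Moreover, there are $\lambda_j\to1$, $\lambda_j\neq1$, and nonzero eigenvalues $\mu_j$ of $Q(\lambda_j)$ such that $\mu_j/(1-\lambda_j)\to0$.
\end{lemma}
\begin{proof}See Appendix.\end{proof}

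\begin{theorem}[Unknown probabilities]\label{thm:main}
Fix $\delta\in(0,1)$ and one of the two activation laws. If a linear method with $B$ rounds is exact for every $W\in\Reg_\delta$ and every $\Omega$ allowed by that law, then
\[
1-\delta^2\;\geq\;\frac{(2B)^{2B}}{(2B+1)^{2B+1}}\;>\;\frac1{\ee\,(2B+1)}.
\]
\end{theorem}
\begin{proof}See Appendix.\end{proof}

The hard network consists of a large core of frequently active agents and a set of rarely active ones. A message that enters this set must visit at least $2B$ of its agents before returning to the core. On a directed graph this is compatible with a spectral gap of order $1/B$. The mode of Lemma~\ref{lem:slow} is then controlled by delayed feedback through the rarely active agents, and a sufficiently active core makes this loop unstable. A smaller stepsize does not help, because the instability depends only on the ratios of the $q_i$.

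\begin{corollary}[No relaying]\label{cor:norelay}
Suppose that inactive agents transmit nothing. On the costs (\ref{test}), let each agent start from a state linear in $b_i$. Let an active agent apply a fixed linear rule, with any number of inner steps, to $b_i$, its finite-dimensional state, and the $W$-weighted sum of the last messages of its in-neighbors. If $\delta>\sqrt{23/27}\approx0.923$, then under exclusive activation the method is not exact for some $W\in\Reg_\delta$ and some $\Omega$.
\end{corollary}
\begin{proof}
Include the last message of each agent in its state. The in-neighbors of the active agent are inactive and $W_{ii}=0$, so every inner step sees the same weighted sum. The method therefore has the form (\ref{lin}) with $B=1$, and Thm.~\ref{thm:main} requires $1-\delta^2\geq4/27$.
\end{proof}

Thm.~\ref{thm:main} uses very unequal probabilities. The next theorem shows that a restriction remains when they are equal and known, however close they are to $1$.

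\begin{theorem}[Common known probability]\label{thm:uniform}
Fix $q\in(0,1)$ and independent activation. Let a linear method with $p$ states and $B$ rounds be exact for $(W,qI)$ for every $W\in\Reg_\delta$. Then for every $\delta_0\in(0,\delta]$ there are $W\in\Reg_{\delta_0}$ and $b$ with
\[
\limsup_{k\to\infty}\left(\E\norm{x^k-x^\star}\right)^{1/k}\;\geq\;1-10\,p^2B\,(1-\delta).
\]
Moreover, no single linear method satisfies the hypothesis for all $\delta<1$.
\end{theorem}
\begin{proof}See Appendix.\end{proof}

The upper bound holds under the following assumptions.
\begin{assumption}\label{as:W}
The matrix $W$ is doubly stochastic and $\sigma(W)\leq\delta<1$.
\end{assumption}
\begin{assumption}\label{as:f}
Each $f_i$ is $m_f$-strongly convex with $M_f$-Lipschitz gradient. We put $\kappa:=M_f/m_f$.
\end{assumption}

\begin{theorem}[Matching upper bound]\label{thm:upper}
Under Assumptions~\ref{as:W} and~\ref{as:f}, run Alg.~\ref{alg} with $\eta=1/M_f$ and $R=\lceil\ln8/\ln(1/\delta)\rceil$. For every activation law that is i.i.d.\ over iterations with $q_{\min}>0$,
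\[
\E\norm{x^k-x^\star}^2=\mathcal O\left(\left(1-\frac{q_{\min}}{6\kappa}\right)^k\right).
\]
\end{theorem}
\begin{proof}See Appendix.\end{proof}

\begin{remark}\label{rem:both}
Thm.~\ref{thm:main} needs both partial participation and directed links. With full participation, $x^{k+1}=Wx^k$, $x^0=b$, solves (\ref{test}) with $B=1$ whenever $\sigma(W)<1$. For symmetric $W$, replace $W^R$ in Alg.~\ref{alg} by $(3I+W)/4$. Then $B=2$, and the method converges linearly under Assumptions~\ref{as:W} and~\ref{as:f} for every $\delta<1$ and every $\Omega$ (see the end of the Appendix).
\end{remark}

\section{Comparison with IPD}

\textbf{Number of rounds.} The choice in \cite[Cor.~1]{yf} is $B>\frac12+\frac{\ln(1000(\kappa+1))}{2\ln(1/\delta)}$. For a guarantee that covers all populations and activation probabilities, our results settle both factors:\\
$\bullet$ the factor $1/\ln(1/\delta)$ is necessary for every linear method;\\
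$\bullet$ the logarithm of $\kappa$ can be removed, while keeping a rate $1-\Theta(q_{\min}/\kappa)$.\\
As $\delta\to1$, the ratio of our upper and lower bounds on $B$ tends to $8\ee\ln8<46$.

\textbf{Why Alg.~\ref{alg} is needed.} We cannot take the upper bound from \cite[Thm.~2]{yf}. Its proof invokes a contraction that was derived using $\sum_iy_i^k=0$, and (\ref{pp}) does not preserve this identity. The dual increments of a full IPD iteration sum to zero, so (\ref{pp}) instead gives $\sum_i\E[y_i^k]/q_i=0$ for all $k$. The mean-square estimate in that proof would thus force $\sum_i\nabla f_i(x_i^\star)/q_i=0$, which is false in general.

\textbf{Scope.} Our lower bounds concern convergence in mean of time-invariant linear methods. Thm.~\ref{thm:main} bounds the rounds per iteration, not the total communication. The hard networks have no bound on their size or degree. Methods tuned to $n$ or to the activation pattern, such as \cite{tss,ci}, are therefore not excluded. Neither is ratio consensus with running sums \cite{hvd}, whose output is a quotient of two states.

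\section{Conclusion}

A linear method that must work on directed graphs for every population and all activation probabilities needs $\Theta(1/(1-\delta))$ averaging rounds per iteration, and this many suffice when weights are balanced and inactive agents relay. The cost arises only when one-way links and partial participation occur together. The exact constant, and the best dependence on the memory $p$ in Thm.~\ref{thm:uniform}, remain open.

\section*{Appendix}

We often use Hurwitz's theorem: on a connected open set, a locally uniform limit of zero-free holomorphic functions is zero-free or identically zero.

\subsection*{A. Two auxiliary lemmas}

Let $\bar B\geq1$ bound the degrees of $Q$ and $r$. Call $W$ \emph{rich} if, for every $i$, the columns $W^le_i$, $0\le l\le\bar B$, are linearly independent, and so are the rows $e_i^TW^l$. Call a complex square matrix $X$ a \emph{quotient} of $W$ if $WP=PX$ for a matrix $P$ with exactly one nonzero entry in each row and no zero column. Eigenvalues of a quotient are eigenvalues of $W$.

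\begin{lemma}\label{lem:reg}
Every doubly stochastic $W$ with $\sigma(W)<\delta$ is a quotient of a limit of quotients of rich matrices in $\Reg_\delta$. The set $\Lambda$ of eigenvalues $\lambda\neq1$ of rich matrices in $\Reg_\delta$ is dense in the disc $|\lambda|<\delta$.
\end{lemma}
\begin{proof}
The matrix $W$ is a quotient of $W':=W\otimes(mJ_m-I)/(m-1)$. For large $m$, the latter has zero diagonal, size above $\bar B$, and $\sigma(W')<\delta$. Consider the polytope of doubly stochastic matrices of this size with zero diagonal. Richness says that a polynomial, a product of Gram determinants, does not vanish. The cyclic shift is rich and rational points are dense in the polytope. So $W'$ is a limit of rich rational points $X$ of the polytope with $\sigma(X)<\delta$.

Let $\omega$ be a common denominator of such an $X$, and take a prime $\tau>\max\{\omega,\delta^{-2}\}$. On the vertices $(i,a,b)$ with $a,b\in\mathbb F_\tau$, draw an edge from $(j,a',b')$ to $(i,a,b)$ when $b+b'-aa'\in\{1,\dots,\omega X_{ij}\}$. This digraph has no loops and is regular of degree $\omega\tau$. Let $\widetilde W$ be its normalized adjacency matrix, and let $P$ be the indicator matrix of the classes $i$. Then $\widetilde WP=PX$ and $\widetilde W^TP=PX^T$. Hence $X$ is a quotient of $\widetilde W$, and $\widetilde W$ is rich.

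The $0$--$1$ matrix $Z$ of one relation $b+b'-aa'=\text{const}$ satisfies $ZZ^T=\tau I+\tau^2J_{\tau^2}-\tau I_\tau\otimes J_\tau$. It therefore has norm at most $\sqrt\tau$ on vectors with zero sum. On such vectors, block $(i,j)$ of $\widetilde W$ has norm at most $X_{ij}/\sqrt\tau$. Thus $\sigma(\widetilde W)\leq\max\{\sigma(X),\tau^{-1/2}\}<\delta$.

For the last claim, apply the first to $tS_m+(1-t)J_m$ with $0<t<\delta$. This matrix has the eigenvalues $t\ee^{2\pi\ii j/m}$, $0<j<m$.
\end{proof}

\begin{lemma}\label{lem:mean}
Let a minimal linear method be exact for $(W,\Omega)$ under either activation law, with $W$ rich. Put $\Gamma:=I-\Omega Q(W)$ and $g(v):=r(W)b-Q(W)v$. Then
\[
\E\, g(v^k)\to0,\qquad C\Gamma^k\to0,\qquad Q(W)\Gamma^k\to0.
\]
Consequently, every eigenvalue $z\neq1$ of $\Gamma$ has $|z|<1$, and $\Gamma^k$ converges. If $\E\norm{x^k-x^\star}=\mathcal O(\varrho^k)$ for all $b$, then these eigenvalues have $|z|\leq\varrho$.
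\end{lemma}
\begin{proof}
An iteration with activation $\Phi$ sends $v$ to $v+\Phi g(v)$ and multiplies the residual $g$ by $I-Q(W)\Phi$. Call $v$ \emph{reachable} if it results from finitely many iterations with at most one active agent each. For such a $v$, let $\bar v^k$ be the mean state $k$ iterations later.

Condition on a history that reaches $v$ and, $k$ iterations later, on activations $\Phi_1,\dots,\Phi_m$ with $\Phi_t\in\{0,E_{i_t}\}$. This event has a positive probability that does not depend on $k$. So the conditional mean of the output tends to $x^\star$:
\begin{equation}
h(W)b+C\bar v^k+C\sum_{t=1}^m\Phi_t(I-Q(W)\Phi_{t-1})\cdots(I-Q(W)\Phi_1)\,g(\bar v^k)\;\to\;x^\star.\label{cond}
\end{equation}
Write $Q_{[ij]}:=\sum_l(W^l)_{ij}Q_l$ for the blocks of $Q(W)$. For $m\geq1$, the alternating sum of (\ref{cond}) over the $2^m$ choices of $\Phi_t$ retains only the term that contains every $\Phi_t$. Thus
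\[
c^TQ_{[i_mi_{m-1}]}\cdots Q_{[i_2i_1]}\;g_{i_1}(\bar v^k)\to0.
\]
Let $O_i$ be the span of these row vectors with $i_1=i$. Then $c^T\in O_i$ and $O_jQ_{[ji]}\subseteq O_i$. By richness, for fixed $i$ the matrices $Q_{[ji]}$, $1\le j\le n$, span the same space as $Q_0,\dots,Q_B$. Hence $\bigcap_iO_i$ contains $c^T$ and is invariant under right multiplication by every $Q_l$. By minimality it contains all row vectors. Therefore $g(\bar v^k)\to0$, and $v=0$ gives the first limit.

If $v$ is reachable, so is $v+E_ig(v)$. Their mean states after $k$ iterations differ by $\Gamma^kE_ig(v)$. Comparing residuals, and comparing outputs by (\ref{cond}) with $m=0$, gives
\[
Q(W)\Gamma^kE_ig(v)\to0,\qquad C\Gamma^kE_ig(v)\to0.
\]
Let $U_i$ be the span of the blocks $g_i(v)$ over all $b$ and all reachable $v$. By richness, the vectors $(r(W)b)_i$ span the same space as the coefficients of $r$, so $U_i$ contains those coefficients. Subtracting the residuals of $v$ and $v+E_jg(v)$ shows that $Q_{[ij]}U_j\subseteq U_i$. As above, $\bigcap_iU_i$ is invariant under all $Q_l$, and so equals $\R^p$. This proves the other two limits. If the error is $\mathcal O(\varrho^k)$, every limit above holds at that rate.

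Finally, $(I-\Gamma)\Gamma^k=\Omega Q(W)\Gamma^k$. The remaining claims follow from the Jordan form of $\Gamma$.
\end{proof}

\subsection*{B. Proof of Lemma~\ref{lem:slow}}

Let $W\in\Reg_\delta$ be rich and $W\psi=\lambda\psi$ with $\psi\ne0$. By linearity we may take $b=\psi$, even if $\psi$ is complex. Then $x^\star=\psi$ if $\lambda=1$, and $x^\star=0$ otherwise. On $\psi\otimes\mathbb C^p$, the matrix $\Gamma$ acts as $I-qQ(\lambda)$. By Lemma~\ref{lem:mean}, its powers converge. The limit $\Pi(\lambda)$ is the projection onto $\ker Q(\lambda)$ along the range of $Q(\lambda)$, and
\begin{equation}
c^T\Pi(\lambda)=0,\qquad\Pi(\lambda)r(\lambda)=0.\label{hidden}
\end{equation}

For a square matrix $Z$, let $Z^\#$ be the constant term of the Laurent series of $(s+Z)^{-1}$ at $s=0$. Equivalently, $Z^\#=\frac1{2\pi\ii}\oint z^{-1}(z-Z)^{-1}dz$ around the nonzero eigenvalues. We have $\E v^k=\psi\otimes q\sum_{j<k}(I-qQ(\lambda))^jr(\lambda)\to\psi\otimes Q(\lambda)^\#r(\lambda)$. Hence
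\[
\phi(\lambda):=h(\lambda)+c^TQ(\lambda)^\#r(\lambda)
\]
equals $1$ at $\lambda=1$ and $0$ on the infinite set $\Lambda$. By Cramer's rule for $(s+Q(\lambda))^{-1}$, the function $\phi$ agrees with a rational function outside a finite set. So $\phi=0$ in a punctured neighborhood of $1$. This discontinuity shows that $c\neq0$ and that $Q(1)$ is singular. Its zero eigenvalue is semisimple because the powers of $I-qQ(1)$ converge. Also $Q(1)\neq0$, by (\ref{hidden}).

Near $\lambda=1$, the eigenvalues close to zero can be separated from the others by an analytic similarity $U(\lambda)$ \cite{kato}. By semisimplicity, the first block vanishes at $\lambda=1$. Thus
\begin{equation}
U(\lambda)^{-1}Q(\lambda)U(\lambda)=\diag\big((1-\lambda)K(\lambda),\,N(\lambda)\big),\label{split}
\end{equation}
with $K,N$ analytic and $N(1)$ invertible. By (\ref{hidden}) at $\lambda=1$, the blocks of $c^TU$ are $(1-\lambda)c_1^T$ and $c_2^T$, and those of $U^{-1}r$ are $(1-\lambda)r_1$ and $r_2$, with $c_1,c_2,r_1,r_2$ analytic. For $\lambda\neq1$ near $1$,
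\[
0=\phi(\lambda)=\left(h+c_2^TN^{-1}r_2\right)+(1-\lambda)\,c_1^TK(\lambda)^\#r_1.
\]
The bracket tends to $\phi(1)=1$, so $K(\lambda)^\#$ is unbounded as $\lambda\to1$. If the nonzero eigenvalues of $K(\lambda)$ stayed away from zero, the contour formula would make it bounded. So nonzero eigenvalues of $K(\lambda_j)$ tend to zero along some sequence $\lambda_j\to1$, $\lambda_j\ne1$.\hfill$\blacksquare$

\subsection*{C. Proof of Theorem~\ref{thm:main}}

Assume the method is minimal. Call a square matrix $X$ \emph{stable} if, for every positive diagonal $\Omega$, all eigenvalues of $\Omega Q(X)$ have nonnegative real part. This is a block version of the classical notion of $D$-semistability. It passes to limits. It also passes to quotients, since $P\Omega=\Omega'P$ for a positive diagonal $\Omega'$.

A small multiple of any positive diagonal matrix is allowed by both activation laws. So Lemmas~\ref{lem:reg} and~\ref{lem:mean} give:
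\begin{equation}
\text{every quotient of a doubly stochastic $W$ with $\sigma(W)<\delta$ is stable.}\label{stable}
\end{equation}

Bring $Q_0,\dots,Q_B$ simultaneously to block triangular form over $\mathbb C$, with irreducible diagonal blocks. One diagonal block carries infinitely many of the eigenvalues $\mu_j$ of Lemma~\ref{lem:slow}. \emph{For the rest of this proof, $Q$ denotes that block.} It inherits (\ref{stable}) and the semisimplicity of the zero eigenvalue of $Q(1)$. It is not constant in $\lambda$, because $0\neq\mu_j\to0$.

Apply the splitting (\ref{split}) to this block. Then $K:=K(1)$ is singular. Let $V$ be the first block column of $U(1)$ and $\widetilde V$ the first block row of $U(1)^{-1}$. Evaluating and differentiating (\ref{split}) at $\lambda=1$ gives
\begin{equation}
\widetilde VV=I,\qquad Q(1)V=0,\qquad\widetilde VQ(1)=0,\qquad K=-\widetilde VQ'(1)V.\label{VK}
\end{equation}

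Put $\ell:=2B$ and $t:=\ell/(\ell+1)$. We assume that $\delta^2>1-(1-t)t^\ell$ and derive a contradiction. This proves the theorem, since $t^\ell>1/\ee$.

\medskip\noindent\emph{Step 1: $Q(\lambda)$ is invertible for $|\lambda|<\delta$.}
Fix $m\geq1$. For complex $\zeta$ with $|\zeta|<\min\{\delta,1/(2m)\}$, the matrix
\[
J_{4m}+\frac12\begin{pmatrix}1&-1\\-1&1\end{pmatrix}\otimes\begin{pmatrix}\re\zeta&-\im\zeta\\ \im\zeta&\re\zeta\end{pmatrix}\otimes S_m
\]
is doubly stochastic with $\sigma=|\zeta|$. It has the quotient $\zeta S_m$, with $P=(1,-1)^T\otimes(1,-\ii)^T\otimes I_m$. Let $s_1,\dots,s_m>0$ and $\Psi(s):=(s+Q_0)^{-1}$, which exists for $s>0$ by the case $\zeta=0$. By (\ref{stable}), the polynomial
\[
\zeta\;\mapsto\;\frac{\det\big(\diag(s_i)+Q(\zeta S_m)\big)}{\prod_i\det(s_i+Q_0)}
=\det\Big(I+\diag(\Psi(s_i))\sum_{l=1}^B\zeta^lS_m^l\otimes Q_l\Big)
\]
has no zeros in that disc. It equals $1$ at $\zeta=0$ and has bounded degree. Its coefficients are therefore bounded uniformly in $s_1,\dots,s_m>0$.

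Expand its logarithm as a sum of traces over closed walks on $\mathbb Z_m$ with steps in $\{1,\dots,B\}$. The total length of such a walk is a multiple of $m$. Hence the determinant and its logarithm have the same coefficient of $\zeta^m$. This coefficient has one term for each nonempty subset of $\mathbb Z_m$ whose cyclic gaps are at most $B$. Up to sign, the term of a subset $\{i_1,\dots,i_k\}$ with gaps $l_1,\dots,l_k$ is
\begin{equation}
\tr\big(Q_{l_1}\Psi(s_{i_1})\,Q_{l_2}\Psi(s_{i_2})\cdots Q_{l_k}\Psi(s_{i_k})\big).\label{trace}
\end{equation}
Letting $s_i\to\infty$ outside a given subset removes all terms except those of its own subsets. By induction on the size of the subset, each term (\ref{trace}) is bounded. Since $m$ is arbitrary, this holds for all $k\geq1$ and all $l_1,\dots,l_k\in\{1,\dots,B\}$.

Suppose that $Q_0$ is singular. Let $Z\neq0$ be the leading Laurent coefficient of $\Psi$ at its pole $s=0$, so that $Q_0Z=ZQ_0=0$. By boundedness, (\ref{trace}) vanishes when its last factor is replaced by $Z$. The matrices $\Psi(s)$, $s>0$, span all polynomials in $Q_0$. Hence $\tr(wZ)=0$ for every product $w$ of the matrices $Q_0,\dots,Q_B$ that has at least one factor $Q_l$ with $l\geq1$. (Products that begin or end with $Q_0$ give zero directly.)

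By Burnside's theorem \cite{lr}, an irreducible family of complex matrices generates, together with $I$, the full matrix algebra. The products $w$ span a two-sided ideal of this algebra, which is nonzero because $Q$ is not constant. The algebra is simple, so they span all of it. Thus $Z=0$, a contradiction.

So $\det Q(0)\neq0$. By (\ref{stable}) and the density of $\Lambda$, the eigenvalues of $Q(\lambda)$ have nonnegative real part for $|\lambda|<\delta$. Thus $\det(s+Q(\lambda))$ is zero-free on this disc for each $s>0$. Hurwitz's theorem, as $s\to0$, completes the step.

\medskip\noindent\emph{Step 2: the rarely active agents.}
Take $\ell$ layers, where layer $j$ has $n_j:=\ell^{j-1}(\ell+1)^{\ell-j}$ agents. Thus $n_{j+1}=tn_j$, and the total is $n_s:=n_1(1-t^\ell)/(1-t)$. Every agent spreads weight $1-t$ evenly over layer $1$. An agent in a layer $j<\ell$ also spreads weight $t$ evenly over layer $j+1$. Let $G$ be the resulting $n_s\times n_s$ matrix, with columns indexed by senders. Define
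\[
a_{\rm in}:=(I-G)\one,\qquad a_{\rm out}:=(I-G^T)\one.
\]
Then $a_{\rm in}$ equals $t^\ell$ on layer $1$, $a_{\rm out}$ equals $t$ on layer $\ell$, and both vanish elsewhere. Both have sum $\varphi:=t^\ell n_1$.

We claim that $\norm G<\delta$. Both $G$ and $G^T$ map all vectors to vectors that are constant on layers. So it suffices to bound $\norm{G^Tf}$ for such a vector, with values $f_1,\dots,f_\ell$. On layer $j$, the vector $G^Tf$ equals $tf_{j+1}+(1-t)f_1$, where $f_{\ell+1}:=0$. The identity $(tu+(1-t)w)^2=tu^2+(1-t)w^2-t(1-t)(u-w)^2$ gives
\[
\norm f^2-\norm{G^Tf}^2\;\geq\;\varphi f_1^2+(1-t)\norm{f-f_1\one}^2=:\Delta.
\]
By the triangle and Cauchy--Schwarz inequalities,
\[
\norm f^2\leq\big(\sqrt{n_s}\,|f_1|+\norm{f-f_1\one}\big)^2\leq\Big(\frac{n_s}\varphi+\frac1{1-t}\Big)\Delta=\frac\Delta{(1-t)t^\ell}.
\]
Hence $\norm G^2\leq1-(1-t)t^\ell<\delta^2$. In particular, $Q(G)$ is invertible by Step 1.

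The sequence $\one^TG^j\one$ starts with $n_s$ and $n_s-\varphi$. Its second differences are $a_{\rm out}^TG^ja_{\rm in}$. These vanish for $j\leq\ell-2$, because $G^ja_{\rm in}$ is supported on the first $j+1$ layers. Therefore
\begin{equation}
\one^TG^j\one=n_s-j\varphi\qquad(0\leq j\leq2B).\label{moments}
\end{equation}

\medskip\noindent\emph{Step 3: attaching a large core.}
Add $n_c$ agents, put $\varepsilon:=1/n_c$, and let
\[
W=\begin{pmatrix}(1-\varepsilon\varphi)J_{n_c}&\varepsilon\one a_{\rm out}^T\\ \varepsilon a_{\rm in}\one^T&G\end{pmatrix},\qquad
X_\varepsilon=\begin{pmatrix}1-\varepsilon\varphi&\varepsilon a_{\rm out}^T\\ a_{\rm in}&G\end{pmatrix}.
\]
For $n_c\geq\varphi$, the matrix $W$ is doubly stochastic and $X_\varepsilon$ is a quotient of it. As $n_c\to\infty$, the difference between $W-J_{n_c+n_s}$ and $\diag(0,G)$ has norm $\mathcal O(\sqrt\varepsilon)$. So $\sigma(W)<\delta$ for large $n_c$, and $X_\varepsilon$ is stable.

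Write $Q_{cc},Q_{cs},Q_{sc},Q_{ss}$ for the blocks of $Q(X_\varepsilon)$. As $\varepsilon\to0$, we have $Q_{cc}\to Q(1)$, $Q_{cs}\to0$ and $Q_{ss}\to Q(G)$, while $Q_{sc}$ stays bounded. Let $\mathcal D:=\{s:\re s>0,\ |s|>\norm{Q(G)}+1\}$ and fix $\theta>0$. Stability with $\Omega=\diag(1/(\varepsilon\theta),I)$ shows that $\diag(\varepsilon\theta s,sI)+Q(X_\varepsilon)$ is invertible for $s\in\mathcal D$. Taking a Schur complement, for small $\varepsilon$,
\begin{equation}
\det\big(\varepsilon\theta s+\Sigma(s)\big)\neq0\ \text{ on }\mathcal D,\qquad\Sigma(s):=Q_{cc}-Q_{cs}(s+Q_{ss})^{-1}Q_{sc}.\label{schur}
\end{equation}

Put $\mathcal V:=\one\otimes V$ and $\widetilde{\mathcal V}:=\one^T\otimes\widetilde V$, with $\one\in\R^{n_s}$. The matrix $X_\varepsilon$ fixes the all-one column and the row $(1,\varepsilon\one^T)$. Together with (\ref{VK}), this gives
\[
Q_{sc}V=-Q_{ss}\mathcal V,\qquad\widetilde VQ_{cc}=-\varepsilon\widetilde{\mathcal V}Q_{sc},\qquad\widetilde VQ_{cs}=-\varepsilon\widetilde{\mathcal V}Q_{ss}.
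\]
It follows that $\widetilde V\Sigma(s)=-\varepsilon s\,\widetilde{\mathcal V}(s+Q_{ss})^{-1}Q_{sc}=\mathcal O(\varepsilon)$, and that
\[
\varepsilon^{-1}\widetilde V\Sigma(s)V\;\to\;Y(s):=s\,\widetilde{\mathcal V}\big(s+Q(G)\big)^{-1}Q(G)\,\mathcal V.
\]
Write the matrix in (\ref{schur}) in the basis $U(1)$ and divide its first block row by $\varepsilon$. Its second block row tends to $(0,N(1))$. So the determinant tends to $\det(\theta s+Y(s))\det N(1)$, locally uniformly on $\mathcal D$. The limit is not identically zero, since $Y$ is bounded at infinity. By Hurwitz's theorem,
\begin{equation}
\det\big(\theta s+Y(s)\big)\neq0\qquad\text{for all }\theta>0,\ s\in\mathcal D.\label{nozero}
\end{equation}

\medskip\noindent\emph{Step 4: the loop is unstable.}
This step is a matrix form of the root-locus principle that high gain destabilizes a loop of relative degree three or more. Since $Q(G)$ is invertible, $Y(s)=sn_sI+\mathcal O(s^2)$ at $s=0$. So the rational function $\det Y$ is not identically zero. At infinity,
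\[
Y(s)=\widetilde{\mathcal V}Q(G)\mathcal V-s^{-1}\widetilde{\mathcal V}Q(G)^2\mathcal V+\mathcal O(s^{-2}).
\]
By (\ref{moments}), every matrix polynomial $\Xi$ of degree at most $2B$ satisfies
\[
\widetilde{\mathcal V}\,\Xi(G)\,\mathcal V=\widetilde V\big(n_s\Xi(1)-\varphi\,\Xi'(1)\big)V.
\]
By (\ref{VK}), this equals $\varphi K$ for $\Xi=Q$, and zero for $\Xi=Q^2$. Hence
\[
Y(s)=\varphi K+\mathcal O(s^{-2}).
\]
As $K$ is singular, a nonempty set of eigenvalues $y_j(s)$ of $Y(s)$ tends to zero as $s\to\infty$. Their sum is $\frac1{2\pi\ii}\oint z\tr(z-Y(s))^{-1}dz$ over a small fixed circle about zero. This expression is analytic in the matrix $Y(s)$ and vanishes at $\varphi K$, so
\begin{equation}
\textstyle\sum_jy_j(s)=\mathcal O(s^{-2}).\label{sum}
\end{equation}

On the other hand, $\det Y\not\equiv0$. The Puiseux expansions at infinity therefore give $y_j(s)=a_js^{-\alpha_j}(1+o(1))$ uniformly in $\re s>0$, with $a_j\neq0$ and $\alpha_j>0$. Take $\arg a_j\in(-\pi,\pi]$. On a large arc $s=|s|\ee^{\ii\vartheta}$, $|\vartheta|<\pi/2$, a continuous argument of $y_j(s)/s$ is $\arg a_j-(1+\alpha_j)\vartheta+o(1)$. By (\ref{nozero}), $y_j(s)/s$ is never a negative real number. Therefore
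\[
|\arg a_j|+(1+\alpha_j)\frac\pi2\leq\pi.
\]
Thus $\alpha_j\leq1$ and $\re a_j>0$ for every $j$. So $s\re\sum_jy_j(s)$ stays above a positive constant as $s\to+\infty$, which contradicts (\ref{sum}).\hfill$\blacksquare$

\subsection*{D. Proof of Theorem~\ref{thm:uniform}}

Assume the method is minimal; this does not increase $p$. Let $(z-1)^{\nu_0}$ be the largest power of $z-1$ that divides $\det(z-I+qQ(\lambda))$ as a polynomial in $(z,\lambda)$. Write the quotient as
\[
\chi(z,\lambda)=\prod_{j=1}^{\bar p}\big(z-z_j(\lambda)\big),\qquad\bar p:=p-\nu_0.
\]
Let $\nu$ be the number of $z_j(1)$ equal to $1$. By Lemma~\ref{lem:slow}, $\nu\leq\bar p-1$. Let $\rho$ be the largest modulus of the other $z_j(1)$.

The numbers $z_j(1)$ are eigenvalues of $\Gamma$ for every $W$. Take a rich $W\in\Reg_{\delta_0}$, which exists by Lemma~\ref{lem:reg}. By linearity, the largest value over $b$ of the $\limsup$ in the theorem is attained at a coordinate vector. By Lemma~\ref{lem:mean}, this value is at least $\rho$, and $\rho<1$. Since $\rho$ depends only on the method and on $q$, both claims follow from
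\begin{equation}
1-\rho\leq10\,\bar p^2B(1-\delta).\label{goal}
\end{equation}

By (\ref{split}), near $\lambda=1$ the value $\chi(1,\lambda)$ is $q^{\bar p}(1-\lambda)^\nu\det N(\lambda)$ times the product of the $\nu$ nonzero eigenvalues of $K(\lambda)$. By Lemma~\ref{lem:slow}, the polynomial $\chi(1,\cdot)$ therefore vanishes to order at least $\nu+1$ at $\lambda=1$. We compare this with the order $\nu$ of $\chi(\cdot,1)$ at $z=1$ by following an argument function.

\medskip\noindent\emph{Step 1: a polynomial without zeros in the bidisc.}
By Lemmas~\ref{lem:reg} and~\ref{lem:mean}, $|z_j(\lambda)|\leq1$ for $|\lambda|<\delta$. Suppose that $\chi(z_0,\cdot)$ has a zero in this disc, with $|z_0|=1$. Hurwitz's theorem, applied to $\chi(tz_0,\cdot)$ as $t\downarrow1$, gives $\chi(z_0,\cdot)\equiv0$. For $z_0=1$ this contradicts the choice of $\nu_0$. For $z_0\neq1$ it contradicts Lemma~\ref{lem:mean}.

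Fix $\sigma\in(0,\delta)$. Then $|z_j(\lambda)|\leq\gamma$ on $|\lambda|\leq\sigma$ for some $\gamma<1$. The power sum $\sum_jz_j(\lambda)^k$ is a polynomial of degree at most $kB$. Applying the maximum principle outside the disc and letting $k\to\infty$ gives
\[
|z_j(\lambda)|\leq\gamma\max\{1,|\lambda|/\sigma\}^B\qquad\text{for all }\lambda.
\]
The $k$-th elementary symmetric function of the $z_j(\lambda)$ also has degree at most $kB$. Hence
\[
H(\alpha,\beta):=\prod_{j=1}^{\bar p}\big(1-\alpha^Bz_j(\sigma\beta/\alpha)\big)
\]
is a real polynomial of total degree at most $\bar pB$, with $H(0,0)=1$. For $0<|\alpha|\le1$ and $|\beta|\leq1$, each factor is within $\gamma$ of $1$. So $H$ has no zeros on the closed bidisc. Put $\Theta:=-\im\log H$ with $\Theta(0,0)=0$. This function is harmonic in each variable, $|\Theta|\leq\bar p\pi/2$, and $\Theta(1,1)=0$.

\medskip\noindent\emph{Step 2: three estimates.}
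Let $P_\sigma(y):=(1-\sigma^2)/|1-\sigma\ee^{\ii y}|^2$ be the Poisson kernel. For $\theta\in(0,\pi)$, define $\varepsilon$ by $\frac12\int_0^\theta P_\sigma=\frac\pi2-\varepsilon$. Then
\[
\varepsilon=\arctan\Big(\frac{1-\sigma}{1+\sigma}\cot\frac\theta2\Big)\leq\frac{2(1-\sigma)}\theta.
\]
For $|w|<1$, the derivative of $-\arg(1-w\ee^{\ii y})$ in $y$ lies between $-\frac12$ and $|w|/(1-|w|)$. For $w=\sigma$ it equals $(P_\sigma(y)-1)/2$.

The polynomial $H(1,\beta)=\chi(1,\sigma\beta)$ has at most $\bar pB$ roots, all outside the closed unit disc. At least $\nu+1$ of them equal $1/\sigma$. Hence
\begin{equation}
\Theta(1,\ee^{\ii\theta})\geq(\nu+1)\Big(\frac\pi2-\varepsilon\Big)-\frac{\bar pB\theta}2.\label{e1}
\end{equation}
Factoring in $\alpha$ instead gives $\Theta(\ee^{\ii y},\ee^{\ii\theta})\geq\Theta(1,\ee^{\ii\theta})-\bar pBy/2$ for $0\leq y\leq2\theta$. The harmonic measure seen from $\sigma\ee^{\ii\theta}$ is symmetric about $y=\theta$ and gives mass $2\varepsilon/\pi$ to the complement of this arc. On that complement, $\Theta\geq\Theta(1,\ee^{\ii\theta})-\bar p\pi$. Poisson's formula gives
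\begin{equation}
\Theta(\sigma\ee^{\ii\theta},\ee^{\ii\theta})\geq\Theta(1,\ee^{\ii\theta})-\frac{\bar pB\theta}2-2\bar p\varepsilon.\label{e2}
\end{equation}
Finally, $\Theta(\sigma\ee^{\ii y},\ee^{\ii y})=-\sum_j\arg\big(1-\sigma^B\ee^{\ii By}z_j(1)\big)$. Each of the $\nu$ terms with $z_j(1)=1$ is below $\pi/2$. The other terms sum to zero at $y=0$ by conjugate symmetry, and each has derivative at most $B\rho/(1-\rho)$. So
\begin{equation}
\Theta(\sigma\ee^{\ii\theta},\ee^{\ii\theta})\leq\frac{\nu\pi}2+\bar pB\theta\,\frac\rho{1-\rho}.\label{e3}
\end{equation}

Combining (\ref{e1})--(\ref{e3}) with $\nu+1\leq\bar p$ yields
\[
\frac\pi2\leq\frac{6\bar p(1-\sigma)}\theta+\frac{\bar pB\theta}{1-\rho}.
\]
Choose $\theta=\pi(1-\rho)/(4\bar pB)$. Then $1-\rho\leq(96/\pi^2)\,\bar p^2B(1-\sigma)$, and letting $\sigma\uparrow\delta$ gives (\ref{goal}).\hfill$\blacksquare$

\subsection*{E. Proof of Theorem~\ref{thm:upper}}

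Put $Z:=W^R$ and $L:=I-Z$. Both matrices preserve the consensus subspace and its orthogonal complement. On the first, $Z=I$. On the second, $\norm Z\leq1/8$, so $L$ is invertible there.

Let $u^\star:=x^\star-\eta\nabla F(x^\star)$. The blocks of $\nabla F(x^\star)$ sum to zero, so the equation $L(u^\star+y^\star)=-\eta\nabla F(x^\star)$ has solutions $y^\star$. They form a translate $\mathcal Y$ of the consensus subspace. Since $x^+=u-L(u+y)$ and $y^+=y+Lx^+$, each pair $(x^\star,y^\star)$ with $y^\star\in\mathcal Y$ is a fixed point.

Fix any $y^\star\in\mathcal Y$, and let $a:=u-u^\star$ and $w:=y-y^\star$. Assumption~\ref{as:f} gives $\norm a\leq(1-1/\kappa)\norm{x-x^\star}$. Moreover,
\[
x^+-x^\star=Za-Lw,\qquad y^+-y^\star=LZa+(2Z-Z^2)w.
\]
The consensus components of these two vectors are those of $a$ and $w$. Their other components satisfy
\[
\norm{(x^+-x^\star)_\perp}\leq\frac{\norm{a_\perp}+9\norm{w_\perp}}8,\qquad
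\norm{(y^+-y^\star)_\perp}\leq\frac{9\norm{a_\perp}+17\norm{w_\perp}}{64}.
\]
By Jensen's inequality, the square of the first bound plus twice the square of the second is at most
\[
\frac{10}{64}\big(\norm{a_\perp}^2+9\norm{w_\perp}^2\big)+\frac{52}{4096}\big(9\norm{a_\perp}^2+17\norm{w_\perp}^2\big)\leq\norm{a_\perp}^2+\frac{13}8\norm{w_\perp}^2.
\]
Therefore
\begin{equation}
\norm{x^+-x^\star}^2+2\norm{y^+-y^\star}^2\leq\norm{x-x^\star}^2+2\norm w^2-\frac1\kappa\norm{x-x^\star}^2-\frac38\norm{w_\perp}^2.\label{fejer}
\end{equation}

We now use the weighted norm $\norm v^2_{\Omega^{-1}}:=\sum_i\norm{v_i}^2/q_i$, as in \cite{ibch,yf}. Let
\[
\mathcal L^k:=\norm{x^k-x^\star}^2_{\Omega^{-1}}+2\min_{y^\star\in\mathcal Y}\norm{y^k-y^\star}^2_{\Omega^{-1}}.
\]
Bound $\mathcal L^{k+1}$ using the $y^\star$ that attains the minimum at iteration $k$. Agent $i$ updates with probability $q_i$, which cancels its weight. So (\ref{fejer}) gives
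\[
\E\big[\mathcal L^{k+1}\mid x^k,y^k\big]\leq\mathcal L^k-\frac1\kappa\norm{x^k-x^\star}^2-\frac38\norm{w^k_\perp}^2.
\]
The vector $w^k_\perp$ does not depend on $y^\star\in\mathcal Y$, and some choice of $y^\star$ makes $w^k=w^k_\perp$. Thus $q_{\min}\mathcal L^k\leq\norm{x^k-x^\star}^2+2\norm{w^k_\perp}^2$. As $\min\{1/\kappa,3/16\}\geq1/(6\kappa)$, we obtain
\[
\E\norm{x^k-x^\star}^2\leq\E\mathcal L^k\leq\Big(1-\frac{q_{\min}}{6\kappa}\Big)^k\mathcal L^0.\tag*{$\blacksquare$}
\]

\medskip\noindent\textbf{\emph{Proof of the symmetric case in Remark~\ref{rem:both}}}:
Now $L=(I-W)/4$ is symmetric, and its eigenvalues $\mu$ off the consensus subspace lie in $(0,\frac12)$. Along such an eigenvector, the new errors are $\xi=(1-\mu)a-\mu w$ and $w+\mu\xi$. Direct expansion gives
\[
a^2+w^2-\xi^2-(w+\mu\xi)^2=a^2-2(1-\mu)a\xi+(1-\mu^2)\xi^2.
\]
Since $(1-\mu)^2<1-\mu^2$, the right side is positive definite in $(a,\xi)$, and hence in $(a,w)$. So (\ref{fejer}) holds with the weight $2$ replaced by $1$, and with $3/8$ replaced by a positive constant that depends on $W$. The rest of the proof is unchanged.\hfill$\blacksquare$

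\end{document}
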